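# Semi-Supervised Modularity Clustering into Two Clusters: A Query Threshold at Ratio 2/π under the Randomized Satisfiability Hypothesis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how much supervision a polynomial-time algorithm needs for max-sum clustering. Voevodski (CIKM 2020) showed that $O(\epsilon^{-3}\log\frac k\epsilon)$ cluster-assignment queries give objective value $OPT-\epsilon n^2$. We study the guarantee $r\cdot OPT-\epsilon n^2$ for null hypotheses whose total is at most the total similarity, as in modularity. For two clusters we find the best exponent of $1/\epsilon$ for every ratio $r$, assuming the randomized Satisfiability Hypothesis. The exponent is 1 for $0<r\le2/\pi$, and it jumps to 2 as soon as $r>2/\pi$. The upper bounds do not need the hypothesis: in particular, $O(1/\epsilon)$ random queries achieve ratio exactly $2/\pi$. For any larger number of clusters, under the same assumptions, the exponent is 1 for $r\le1/\pi$ and 2 for $r\ge0.97$.

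## KEYWORDS

semi-supervised clustering, max-sum clustering, modularity, query complexity, hardness of approximation

## 1 INTRODUCTION

Many clustering objectives are hard to optimize, but become tractable if an expert reveals where a few points belong. The expert's time is usually the scarce resource. We would therefore like to know how the quality of the output depends on the number of questions.

Voevodski [23] considered this setting for the max-sum objective. Each pair of points in a common cluster contributes its similarity minus the similarity predicted by a null hypothesis. Modularity is the best-known example. With constant probability, his algorithm comes within $\epsilon n^2$ of the optimum after asking for the clusters of $O(\epsilon^{-3}\log\frac k\epsilon)$ points. He deduces a constant-factor approximation when the optimum is $\Omega(n^2)$, and asks about instances with a smaller optimum.

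Suppose the optimum is $\rho n^2$ for a small $\rho$. To get a constant factor from an additive guarantee we must take $\epsilon$ proportional to $\rho$. By this route, half of the optimum costs about as many queries as 99 percent of it. Is a rough solution really as expensive as a nearly optimal one?

For modularity with two clusters, under a standard complexity assumption, we show that it is not. There are exactly two prices, about $1/\rho$ and about $1/\rho^2$ queries, and the price changes at ratio $2/\pi$.

### 1.1 Our Results

Fix a ratio $r$, and consider polynomial-time algorithms that output at most $k$ clusters with value at least $r\cdot OPT_k-\epsilon n^2$. Here $OPT_k$ is the best value with at most $k$ clusters. The *query exponent* is the infimum of all $\kappa$ for which $O(\epsilon^{-\kappa})$ queries suffice.

We assume that the total of the null hypothesis is at most the total similarity. Under the randomized Satisfiability Hypothesis (Section 2.2), Theorems 3.1 and 4.1 give the following exponents.

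| Clusters allowed | Ratio | Query exponent |
|---|---|---|
| two | $0<r\le2/\pi$ | 1 |
| two | $2/\pi<r\le1$ | 2 |
| fixed $k\ge3$, or unrestricted | $0<r\le1/\pi$ | 1 |
| fixed $k\ge3$, or unrestricted | $0.97\le r\le1$ | 2 |

Our main result is the first two rows. For more clusters we do not determine the exponent between $1/\pi$ and $0.97$.

The lower bounds hold for modularity on regular weighted graphs, and also for same-cluster queries. Some complexity assumption is unavoidable, since no queries are needed if P = NP. The upper bounds use no such assumption. They do solve semidefinite programs, so they are slower than the algorithm of [23].

### 1.2 Related Work

The algorithm of [23] adapts the sampling method of Goldreich et al. [12]. Bampis et al. [6] obtain similar additive guarantees from $O(\epsilon^{-3}\log n)$ predicted bits. Mathieu and Schudy [16] approximate dense Max-Cut by enumerating the assignments of $O(\epsilon^{-2})$ points. In view of their work we claim no novelty for the $O(\epsilon^{-2})$ upper bound, which we include to complete the table.

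Ailon et al. [1] and Saha and Subramanian [21] prove query lower bounds for correlation clustering by trying all oracle answers. We use the same step. Their bounds depend on the number of clusters or on the optimal cost. We know of no earlier result in which the query exponent changes at a particular ratio.

Nesterov [19] achieves ratio $2/\pi$ for *positive semidefinite* quadratic forms on the cube. Our forms are indefinite. For those, Charikar and Wirth [11] lose a logarithmic factor, and Arora et al. [4] rule out constant factors. Our Lemma 4.8 follows the construction of [4].

Khot and Naor [14] showed that beating Nesterov's ratio is Unique-Games-hard, and Briët et al. [9] showed that it is NP-hard. The reduction in [9] starts from smooth Label Cover, whose polynomial blow-up would destroy our exponent. We keep its formulation in terms of a subspace, but build the subspace from ordinary Label Cover. The analysis uses a cosine integral familiar from Haagerup [13]. Our step to dense instances is related to the use of embeddings of $\ell_2$ into $\ell_1$ by Bhattiprolu et al. [8].

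Our algorithm is inspired by global correlation rounding [7, 20], which makes covariances small by conditioning a hierarchy of relaxations. We use queries and an online gradient argument [24] in place of conditioning. Anderson et al. [3] also control covariance through a reference vector, which they find by enumeration. Gaussian threshold rounding with scaled biases is used by Austrin et al. [5].

## 2 PRELIMINARIES

The points are $1,\dots,n$. The similarity $f$ and the null hypothesis $g$ are symmetric functions with rational values in $[0,1]$. We write $W_{ij}=f(i,j)-g(i,j)$ and
$$\Phi(C)=\sum_l\ \sum_{i,j\in C_l}W_{ij}.$$
As is usual for modularity, the inner sum is over ordered pairs and includes $i=j$. This differs from a sum over unordered pairs of distinct points by a factor of two and a shift of at most $n$.

Let $OPT_k$ be the largest value of a clustering with at most $k\ge2$ clusters. The choice $k=n$ is the unrestricted problem.

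### 2.1 The Null Hypothesis

Let $w=\sum_{i,j}W_{ij}$. We call the null hypothesis *moderate* if $w\ge0$. In that case the one-cluster solution shows that $OPT_k\ge0$.

Both basic examples in [23] have $w=0$. One is the average similarity. The other is the degree-based hypothesis $g(i,j)=d(i)d(j)/vol$ of modularity, where $d(i)=\sum_jf(i,j)$ and $vol=\sum_id(i)$.

A vector $x\in\{\pm1\}^n$ describes a clustering with at most two clusters, and
$$\Phi(x)=\tfrac12\left(w+x^TWx\right).\tag{1}$$
Given any clustering $C$, assign an independent uniform sign to each cluster, and let $x_i$ be the sign of the cluster of $i$. Then
$$\mathbf E[x^TWx]=\Phi(C).\tag{2}$$

### 2.2 Notation and Definitions

The oracle fixes a clustering $C^*$ that attains $OPT_k$. A *cluster-assignment query* returns the index of a point's cluster in $C^*$. A *same-cluster query* tells whether two points share a cluster in $C^*$.

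**Definition 2.1.** *An algorithm with input $f,g,k$ and $\epsilon\in(0,1)$ is an $(r,\epsilon)$-approximation if, with probability at least $2/3$, it outputs at most $k$ clusters with value at least $r\cdot OPT_k-\epsilon n^2$.*

The best of $O(\log\frac1\delta)$ independent runs succeeds with probability $1-\delta$.

**Hypothesis 2.2 (Randomized Satisfiability Hypothesis, rSH).** *For every $\gamma>0$, no bounded-error randomized algorithm decides 3SAT on formulas of size $m$ in time $2^{O(m^{1-\gamma})}$.*

This is the randomized form of a hypothesis of Stearns and Hunt [22]. It is consistent with the algorithms that recently refuted the Exponential Time Hypothesis; see [17].

A *Label Cover* instance consists of a bipartite graph $(U,V,E)$, an alphabet $[R]$, and a map $\varphi_e:[R]\to[R]$ for each edge. A labeling of the vertices satisfies $e=(u,v)$ if $\varphi_e$ sends the label of $u$ to the label of $v$. We use the theorem of Moshkovitz and Raz [18], in the bi-regular form stated in [15, Theorem 10].

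**Proposition 2.3.** *For every fixed $\zeta\in(0,1)$ there is a polynomial-time reduction from 3SAT formulas of size $m$ to bi-regular Label Cover instances with constant $R$ and $|U|,|V|,|E|\le m^{1+o(1)}$. If the formula is satisfiable (the YES case), some labeling satisfies every edge. Otherwise (the NO case), every labeling satisfies at most a $\zeta$ fraction of the edges.*

For matrices, $\langle A,B\rangle=\sum A_{ij}B_{ij}$ and $\|A\|_F^2=\langle A,A\rangle$. We write $A_i$ for row $i$ of $A$.

## 3 ALGORITHM

We begin with the reason that ratio $2/\pi$ is cheap, and then give the algorithm and its analysis.

### 3.1 General Idea

A semidefinite relaxation describes a clustering by a mean for each point and a covariance matrix $\Sigma$. We use $q$ queries to reach a solution of high value, at the price of an error $O(n^2/q)$ that also pays for $\sum\Sigma_{ij}^2$.

If we round the points independently, we discard the covariances and may lose $\sum|\Sigma_{ij}|$. This can be of order $n^2/\sqrt q$. We can instead round with correlated Gaussians. With the right thresholds, this keeps a $2/\pi$ share of the contributions of both the means and the covariances. The remaining error is *quadratic* in the covariances, so it is of order $n^2/q$.

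### 3.2 Description and Performance Analysis

We encode the queried clustering as a matrix $Z$ whose rows are vertices of a convex set $\mathcal B$. For two clusters we can use $\mathcal B=[-1,1]$. For $k$ clusters we can use the probability simplex in $\mathbb R^k$. The relaxation is
$$K=\{(M,X):\ M_i\in\mathcal B\text{ and }X_{ii}=1\text{ for all }i,\quad X\succeq MM^T\}.$$
This set is convex by the Schur complement, and it contains $(Z,ZZ^T)$. The *covariance* of a solution is $\Sigma=X-MM^T$.

Algorithm 1 keeps an estimate $Y$ of $Z$ and penalizes the second moment around $Y$. We write $e_i$ for the $i$-th standard basis vector.

**Algorithm 1** Supervised-Relaxation$(W,\mathcal B,\lambda,q)$

1. Set every row of $Y$ to the center of $\mathcal B$.
2. Repeat $q$ times:
   - Find $(M,X)\in K$ maximizing $\Psi=\langle W,X\rangle-\lambda\|S\|_F^2$, where $S=X-MY^T-YM^T+YY^T$.
   - Choose a point $i$ uniformly at random and query $Z_i$.
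   - Add $\frac14Se_i(Z_i-Y_i)$ to $Y$, and project each row onto $\mathcal B$.
3. Output the pair $(M,X)$ from the round with the largest $\Psi$.

Algorithm 2 rounds a solution when $\mathcal B=[-1,1]$.

**Algorithm 2** Threshold-Rounding$(M,X)$

1. Define $\theta_i$ by $\int_0^{\theta_i}\exp(-t^2/2)\,dt=M_i$, and let $s_i=\exp(-\theta_i^2/2)$.
2. Draw jointly Gaussian $G_1,\dots,G_n$ with mean 0, variance 1, and $\mathbf E[G_iG_j]=\Sigma_{ij}/(s_is_j)$ for $i\ne j$.
3. Output $x_i=\operatorname{sign}(G_i+\theta_i)$.

Since $S$ is affine in $(M,X)$, each round of Algorithm 1 is a convex program. We give the analysis in exact arithmetic. A solution whose value is within $\beta$ of the optimum has its matrix $S$ within $\sqrt{\beta/\lambda}$ of the optimal one. Inverse-polynomial accuracy is therefore absorbed by the slack in our constants.

**Theorem 3.1.** *Suppose the null hypothesis is moderate. There are polynomial-time algorithms that give:*

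*(a) for $k=2$, a $(2/\pi,\epsilon)$-approximation with $\lceil300/\epsilon\rceil$ cluster-assignment queries;*

*(b) for any $k$, a $(1/\pi,\epsilon)$-approximation with $\lceil300/\epsilon\rceil$ such queries;*

*(c) for any $k$, a $(1,\epsilon)$-approximation with $\lceil25/\epsilon^2\rceil$ such queries.*

**Corollary 3.2.** *Suppose the null hypothesis is moderate, $k=2$, and $OPT_2\ge\rho n^2$ for a given $\rho$. For every fixed $r\in(0,2/\pi)$, we can find a clustering of value at least $r\cdot OPT_2$ with probability $2/3$, in polynomial time and with $O(1/\rho)$ queries.*

*Proof.* Use part (a) with $\epsilon=(2/\pi-r)\rho$. □

The proof of Theorem 3.1 needs one lemma for each algorithm.

**Lemma 3.3.** *With probability at least $3/4$, the output of Algorithm 1 satisfies*
$$\langle W,X\rangle-\lambda\|\Sigma\|_F^2\ \ge\ \langle W,ZZ^T\rangle-16\lambda n^2/q.$$

*Proof.* Consider one round. Let $H=Z-Y$ and $\Delta=\langle W,ZZ^T\rangle-\Psi$. At the feasible point $(Z,ZZ^T)$, the penalized matrix equals $HH^T$. The derivative of the objective from the maximizer toward this point is nonpositive, so
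$$\langle W,ZZ^T-X\rangle\le2\lambda\langle S,HH^T-S\rangle.$$
Adding $\lambda\|S\|_F^2$ to both sides gives
$$\Delta\le\lambda\left(2\langle S,HH^T\rangle-\|S\|_F^2\right).\tag{3}$$

Projection does not increase the distance to $Z$. Every row of $H$ has squared length at most 4. Hence the next value $H'$ of $Z-Y$ satisfies
$$\mathbf E_i\|H'\|_F^2\le\mathbf E_i\left\|H-\tfrac14Se_ie_i^TH\right\|_F^2\le\|H\|_F^2-\frac{\langle S,HH^T\rangle}{2n}+\frac{\|S\|_F^2}{4n}.$$
By (3), the potential $\|H\|_F^2$ drops by at least $\Delta/(4\lambda n)$ in expectation.

Let $A_t$ be the event that $\Delta>16\lambda n^2/q$ in each of the first $t$ rounds. It is determined before query $t$. The events are nested, so the drops in the rounds where $A_t$ holds telescope. Their sum is at most the initial potential, which is at most $n$. Taking expectations,
$$n\ge\sum_{t=1}^q\Pr[A_t]\cdot\frac{4n}q\ge4n\Pr[A_q].$$
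So with probability at least $3/4$ the best round has $\Delta\le16\lambda n^2/q$.

Finally, $S=\Sigma+(M-Y)(M-Y)^T$ is a sum of positive semidefinite matrices. Hence $\|\Sigma\|_F\le\|S\|_F$. □

**Lemma 3.4.** *Algorithm 2 is well defined, and*
$$\mathbf E[x^TWx]\ge\tfrac2\pi\langle W,X\rangle-30\|\Sigma\|_F^2-n.$$

*Proof.* Let $I(\theta)=\int_0^\theta\exp(-t^2/2)\,dt$. Since $I(1.3)>1$, each $\theta_i$ exists and $|\theta_i|<1.3$.

The even function $I(\theta)^2+\exp(-\theta^2)$ equals 1 at zero. For $\theta\ge0$ its derivative is
$$2\exp(-\theta^2/2)\left(I(\theta)-\theta\exp(-\theta^2/2)\right)\ge0.$$
Therefore $s_i^2\ge1-M_i^2=\Sigma_{ii}$. The required covariance matrix $\Gamma$ is thus obtained from the positive semidefinite matrix $(\Sigma_{ij}/(s_is_j))$ by raising its diagonal entries to 1. So the Gaussians exist.

Let $h_i(l)$ be the coefficients of $\operatorname{sign}(\cdot+\theta_i)$ in the orthonormal Hermite basis. Direct integration gives $h_i(0)=\sqrt{2/\pi}\,M_i$ and $h_i(1)=\sqrt{2/\pi}\,s_i$. Also $\sum_lh_i(l)^2=1$. For $i\ne j$,
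$$\mathbf E[x_ix_j]=\sum_{l\ge0}h_i(l)h_j(l)\Gamma_{ij}^l.$$
The first two terms add up to $\frac2\pi(M_iM_j+\Sigma_{ij})=\frac2\pi X_{ij}$. By Cauchy–Schwarz, the rest has absolute value at most
$$\Gamma_{ij}^2\le\exp(3.38)\,\Sigma_{ij}^2\le30\,\Sigma_{ij}^2.$$
We multiply by $W_{ij}\in[-1,1]$ and sum. The diagonal contributes an error of at most $n$. □

*Proof of Theorem 3.1.* Let $q$ be the stated number of queries. If $q\ge n$, we query every point and output $C^*$. So assume $q<n$.

A random variable with values in $[-n^2,n^2]$ is at least its mean minus 1 with probability at least $1/(2n^2+1)$. Thus the best of $O(n^2)$ independent trials reaches that value with probability $0.99$. We repeat every rounding step in this way, which costs no queries.

Let $z\in\{\pm1\}^n$ be a vector whose entries we can query. Run Algorithm 1 with $Z=z$ and $\lambda=50$, and round with Algorithm 2. Since $\frac2\pi\cdot50>30$, the two lemmas show that with probability at least $0.74$ we obtain
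$$x^TWx\ \ge\ \tfrac2\pi\left(z^TWz-\frac{800n^2}q\right)-n-1\ \ge\ \tfrac2\pi z^TWz-\frac{512n^2}q.\tag{4}$$

For (a), let $z$ encode $C^*$. By (1), (4) and $w\ge0$, we get $\Phi(x)\ge\frac2\pi OPT_2-256n^2/q$.

For (b), draw $O(n^2)$ independent assignments of signs to the cluster indices. By (2), with probability $0.99$ one of them gives a vector $z$ with $z^TWz\ge OPT_k-1$. Run the procedure above for every assignment, using the same $q$ random points each time, and keep the best output. The points are independent of the signs, so (4) applies to the first good assignment. With probability at least $0.73$ we get $\Phi(x)\ge\frac1\pi OPT_k-1-256n^2/q$.

For (c), let $\mathcal B$ be the simplex and $\lambda=\sqrt q/8$. Assign each point $i$ independently according to the distribution $M_i$. Distinct points $i,j$ share a cluster with probability $X_{ij}-\Sigma_{ij}$, so
$$\mathbf E[\Phi]\ge\langle W,X\rangle-\sum_{i,j}|\Sigma_{ij}|\ge\langle W,X\rangle-\lambda\|\Sigma\|_F^2-\frac{n^2}{4\lambda}.$$
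In the event of Lemma 3.3, this is at least $OPT_k-4n^2/\sqrt q$. Repeated rounding loses at most a further $1\le n^2/\sqrt q$. □

### 3.3 Other Forms of Supervision

**Corollary 3.5.** *For $k=2$ and a moderate null hypothesis, we can compute a $(2/\pi,\epsilon)$-approximation in polynomial time with $O(1/\epsilon)$ same-cluster queries. We can also compute one with no queries in time $2^{O(1/\epsilon)}\mathrm{poly}(n)$.*

*Proof.* With two clusters, comparing a point with point 1 reveals its cluster. Without an oracle, we try all $2^q$ sequences of answers and keep the best output. □

## 4 LOWER BOUNDS

We now show that, under rSH, neither the ratio nor the query exponent of Theorem 3.1(a) can be improved.

**Theorem 4.1.** *Assume rSH. Fix $r\in(0,1]$ and $\gamma\in(0,1)$. Let $k\ge2$ be fixed, or let $k=n$. Set*

- *$\kappa=2$ if $k=2$ and $r>2/\pi$;*
- *$\kappa=2$ if $r\ge0.97$;*
- *$\kappa=1$ otherwise.*

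*No algorithm is an $(r,\epsilon)$-approximation for all $\epsilon$ while using $O(\epsilon^{-\kappa+\gamma})$ queries of either kind and time $2^{O(\epsilon^{-\kappa+\gamma})}\mathrm{poly}(n)$. This holds even when $g\equiv\frac12$ is both the average-similarity and the degree-based null hypothesis.*

**Corollary 4.2.** *Assume rSH, and fix $r\in(2/\pi,1]$ and $\gamma\in(0,1)$. In the setting of Corollary 3.2, no polynomial-time algorithm achieves ratio $r$ with $O(\rho^{-2+\gamma})$ queries.*

*Proof.* Run such an algorithm with $\rho=\epsilon$, stopping it if it exceeds its time or query bound. Return the better of its output and the one-cluster solution. If $OPT_2<\epsilon n^2$, the latter is already good enough. So this is an $(r,\epsilon)$-approximation, contradicting Theorem 4.1. □

### 4.1 General Idea

We can simulate a supervised algorithm by trying all answers. To prove exponent 2, it therefore suffices to encode a formula of size $m$ in an instance whose optimum is about $n^2/\sqrt m$, with a gap of $2/\pi$ between the YES and NO cases. The number of points may be any polynomial in $m$.

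We first reduce this task to building a quadratic form with small coefficients. We then construct a space of functions of dimension $m^{1+o(1)}$. In the YES case it contains a $\pm1$-valued function. In the NO case, no function in it is appreciably closer to being $\pm1$-valued than a Gaussian is. Finally, we describe the functions in this space by nearly orthogonal sign vectors. Their inner products are about the square root of the dimension, which is the source of the factor $\sqrt m$.

### 4.2 From Quadratic Forms to Clustering

**Definition 4.3.** *A two-block form is a quadratic form $Q(z)=\sum_{i,j}Q_{ij}z_iz_j$ with symmetric rational coefficients, whose variables are split into nonempty blocks $I_1,I_2$. The variables range over $[-1,1]$. Let $N_i$ be the size of the block containing $i$. The form has height at most $\Lambda$ if $|Q_{ij}|N_iN_j\le\Lambda$ for all $i,j$.*

Given such a form and an integer bound $\Lambda$ on its height, let
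$$n=4|I_1||I_2|\Lambda^2,\qquad\rho=\frac1{16\Lambda}.$$
For each variable $i$ create $n/(4N_i)$ pairs of *twin* points $(p,\bar p)$, with $\operatorname{sgn}(p)=1$ and $\operatorname{sgn}(\bar p)=-1$. This gives $n$ points. For any point $p$ of variable $i$ and any point $p'$ of variable $j$, set
$$W_{pp'}=\operatorname{sgn}(p)\operatorname{sgn}(p')\,\frac{Q_{ij}N_iN_j}{2\Lambda},\qquad f=\tfrac12+W,\qquad g=\tfrac12.$$

The values of $f$ lie in $[0,1]$. Twins cancel in every row of $W$, so every degree is $n/2$. Hence $w=0$, and $g$ is both the average-similarity and the degree-based null hypothesis.

For $x\in\mathbb R^n$, let $z(x)_i$ be the average of $(x_p-x_{\bar p})/2$ over the twin pairs of variable $i$.

**Lemma 4.4.** *For every $x\in\mathbb R^n$ we have $x^TWx=2\rho n^2Q(z(x))$. Moreover, some partition into two equal clusters has value at least $\rho n^2(\max Q-2/\Lambda)$.*

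*Proof.* The sum of $\operatorname{sgn}(p)x_p$ over the points of variable $i$ is $nz(x)_i/(2N_i)$. This gives the identity.

Let $z$ maximize $Q$. Independently for each twin pair of each variable $i$, draw a sign $x_p$ with mean $z_i$ and set $x_{\bar p}=-x_p$. Only $2n$ ordered pairs of points lie within a twin pair, and $|W_{pp'}|\le\frac12$. Hence
$$\mathbf E[x^TWx]\ge(\mathbf Ex)^TW(\mathbf Ex)-n=2\rho n^2Q(z)-n.$$
The claim follows from (1) and $n/2\le2\rho n^2/\Lambda$. □

### 4.3 A Subspace from Label Cover

Take an instance from Proposition 2.3. Write $u(e)$ for the endpoint of $e$ in $U$. A random *test* $\omega$ consists of:

- a uniform vertex $v\in V$;
- an independent uniform edge $e_\sigma$ at $v$ for each label $\sigma\in[R]$;
- independent uniform signs $h_{\sigma\tau}$ for $\sigma,\tau\in[R]$.

By bi-regularity, $\omega$ is uniform on a set $\Omega$. This set has polynomial size because $R$ is constant. For $a\in\mathbb R^{U\times[R]}$ define
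$$F_a(\omega)=\sum_{\sigma\in[R]}\ \sum_{\tau:\,\varphi_{e_\sigma}(\tau)=\sigma}h_{\sigma\tau}\,a_{u(e_\sigma)}(\tau).$$
We use the norm $\|a\|^2=\mathbf E_u\sum_\tau a_u(\tau)^2$ for these vectors, and $\|F\|^2=\mathbf E_\omega F(\omega)^2$ for functions on $\Omega$. Inner products are normalized in the same way. The signs remove all cross terms, so
$$\|F_a\|^2=\mathbf E_v\sum_\sigma\mathbf E_{e\ni v}\sum_{\tau\in\varphi_e^{-1}(\sigma)}a_{u(e)}(\tau)^2=\|a\|^2.$$

In the YES case, let $a_u$ be the indicator of the label of $u$ in a satisfying labeling. Exactly one term of $F_a(\omega)$ is nonzero, the one in which $\sigma$ is the label of $v$ and $\tau$ is the label of $u(e_\sigma)$. Thus $F_a$ takes only the values $\pm1$.

In the NO case, each $\sigma$ rarely sees a large coefficient, and these rare events are independent. The next lemma turns this into a one-sided comparison with a Gaussian.

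**Lemma 4.5.** *In the NO case, every $a$ with $\|a\|=t$ satisfies*
$$\mathbf E_\omega\cos F_a(\omega)\ \ge\ \exp(-t^2/2)-\zeta^{1/5}\left(t^2/8+\sqrt2\,t^{3/2}\right).$$

*Proof.* Let $\beta=\zeta^{1/10}$. Call a label $\tau$ *heavy* for $u$ if $|a_u(\tau)|>\beta$. Call a pair $(e,\sigma)$ heavy if $\varphi_e^{-1}(\sigma)$ contains a label that is heavy for $u(e)$. Let
$$\nu_v=\max_\sigma\Pr_{e\ni v}[(e,\sigma)\text{ is heavy}].$$

*Heavy pairs are rare.* Give each $v$ a label $\sigma_v$ attaining this maximum. Give each $u$ a random one of its $n_u$ heavy labels, or any label if $n_u=0$. Let $J_e$ be the indicator that $(e,\sigma_v)$ is heavy, where $e=(u,v)$. The edge is satisfied with probability at least $J_e/n_u$, where $0/0=0$. Also $\mathbf E_un_u\le t^2/\beta^2$. By Cauchy–Schwarz,
$$(\mathbf E_v\nu_v)^2=(\mathbf E_eJ_e)^2\le\mathbf E_e[J_e/n_u]\cdot\mathbf E_e[n_u]\le\zeta t^2/\beta^2.\tag{5}$$

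*One label.* Fix $v$ and $\sigma$. For an edge $e$ at $v$ define
$$s_e=\sum_{\tau\in\varphi_e^{-1}(\sigma)}a_{u(e)}(\tau)^2,\qquad c_e=\prod_{\tau\in\varphi_e^{-1}(\sigma)}\cos a_{u(e)}(\tau).$$
Let $\bar s_\sigma$ and $\bar c_\sigma$ be their averages over the edges at $v$. The tangent line to $\exp(-s/2)$ at $\bar s_\sigma$ is
$$\ell(s)=\exp(-\bar s_\sigma/2)\,(1+\bar s_\sigma/2-s/2).$$
It satisfies $\ell(s)\le\exp(-s/2)$ and $\ell(s)\le1-\exp(-\bar s_\sigma/2)\,s/2$.

Suppose $(e,\sigma)$ is not heavy. Both $\cos x$ and $\exp(-x^2/2)$ lie between $1-x^2/2$ and $1-x^2/2+x^4/8$. Replacing the factors of $c_e$ one at a time gives
$$c_e\ge\exp(-s_e/2)-\beta^2s_e/8\ge\ell(s_e)-\beta^2s_e/8.$$

Suppose $(e,\sigma)$ is heavy. The number $c_e$ is the expected cosine of a signed sum with second moment $s_e$. Hence $c_e\ge\max(1-s_e/2,-1)$. Using the first bound when $s_e\le4$ and the second when $s_e\ge4$, we get
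$$\ell(s_e)-c_e\le2\left(1-\exp(-\bar s_\sigma/2)\right)\le\bar s_\sigma.$$

Since $\ell$ is affine, averaging the two cases over $e$ gives
$$\bar c_\sigma\ge\exp(-\bar s_\sigma/2)-\bar s_\sigma\left(\beta^2/8+\nu_v\right).\tag{6}$$

*All labels.* By independence and symmetry, $\mathbf E[\cos F_a\mid v]=\prod_\sigma\bar c_\sigma$. Let $S_v=\sum_\sigma\bar s_\sigma$, so that $\mathbf E_vS_v=t^2$.

Replace each $\bar c_\sigma$ by $\max(\bar c_\sigma,\exp(-\bar s_\sigma/2))$. The new product is at least $\exp(-S_v/2)$. All factors lie in $[-1,1]$, so the product changes by at most the sum of the errors in (6), and also by at most 2. Since $\min(2,x)\le\sqrt{2x}$ for $x\ge0$,
$$\mathbf E[\cos F_a\mid v]\ge\exp(-S_v/2)-\beta^2S_v/8-\sqrt{2S_v\nu_v}.$$
We average over $v$. By Jensen's inequality, the first term averages to at least $\exp(-t^2/2)$. By Cauchy–Schwarz and (5), the square root averages to at most $t\sqrt{2\mathbf E_v\nu_v}\le\sqrt2\,t^{3/2}\zeta^{1/5}$. □

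Let $P$ be the orthogonal projection onto the space of all functions $F_a$. Part (a) of the next lemma serves for two clusters, and part (b) for more.

**Lemma 4.6.** *In the NO case the following hold.*

*(a) Every $y\in[-1,1]^\Omega$ has $\|Py\|\le\sqrt{2/\pi}+4\zeta^{1/10}$.*

*(b) Let $\zeta\le10^{-15}$. Every random $y\in\{-1,0,1\}^\Omega$ with $\mathbf E\|y\|^2\le\frac12$ has $\mathbf E\|Py\|^2\le0.484$.*

*Proof.* (a) We have $\|Py\|=\max_{\|a\|=1}\langle F_a,y\rangle\le\max_{\|a\|=1}\mathbf E|F_a|$. For $\|a\|=1$ we use the identity
$$\mathbf E|F_a|=\frac2\pi\int_0^\infty\frac{1-\mathbf E\cos(tF_a)}{t^2}\,dt.$$
With $\exp(-t^2/2)$ in place of $\mathbf E\cos(tF_a)$, the right side is $\sqrt{2/\pi}$. Let $T=\zeta^{-1/10}$. Apply Lemma 4.5 to $ta$ for $t\le T$, and bound the numerator by 2 for $t>T$. The excess over $\sqrt{2/\pi}$ is at most
$$\frac2\pi\left(\zeta^{1/5}\left(T/8+2\sqrt{2T}\right)+\frac2T\right)\le4\zeta^{1/10}.$$

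(b) For $j\in\{-1,0,1\}$ and real $x$, Taylor's theorem gives
$$\cos(\pi x)\le1-2j^2+\tfrac{\pi^2}2(x-j)^2.$$
Take $j=y(\omega)$ and $x=(Py)(\omega)$, and average over $\omega$. On the right we use $\|y-Py\|^2=\|y\|^2-\|Py\|^2$. On the left we apply Lemma 4.5 to $\pi Py$. Its norm is at most $\pi$, so the error term is at most $0.01$. With $\theta=\frac{\pi^2}2\|Py\|^2$ we obtain
$$\theta+\exp(-\theta)\le1+\left(\tfrac{\pi^2}2-2\right)\|y\|^2+0.01.$$

The expectation of the right side is at most $\pi^2/4+0.01<2.478$. The left side is convex and increasing for $\theta\ge0$, and it exceeds $2.480$ at $\theta=0.242\pi^2$. By Jensen's inequality, $\mathbf E\theta\le0.242\pi^2$. □

### 4.4 Two Hard Forms

In this section, constants in $O(\cdot)$ may depend on $\zeta$ and on an accuracy parameter $\eta\in(0,1)$. By taking a constant number of disjoint copies of the Label Cover instance, we may assume that $|U|$ exceeds any given constant.

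**Lemma 4.7.** *We can construct in polynomial time a two-block form $Q(\xi,y)$ of height $O(\sqrt{|U|})$, with second block $y\in[-1,1]^\Omega$, such that $Q(\xi,y)\le\|Py\|^2+\eta$ everywhere. In the YES case, $\max Q\ge1-\eta$.*

*Proof.* Let $D$ be the least power of two greater than $R|U|$. Identify $U\times[R]$ with a set of nonzero elements of the field $\mathbb F_D$. For a vector $b$ indexed by all nonzero field elements, let $\|b\|^2=(b\cdot b)/|U|$. Define $F_b$ by ignoring the extra coordinates, so that $\|F_b\|\le\|b\|$.

For $j=(j_1,j_2)\in\mathbb F_D^2$, define the sign vector $\chi_j(t)=(-1)^{\operatorname{Tr}(j_1t+j_2t^3)}$ for $t\ne0$. These vectors form a dual BCH code, and we use two standard facts about it.

- For uniform $j$, the coordinates of $\chi_j$ are 4-wise independent uniform signs [2].
- For $j\ne j'$, we have $|\chi_j\cdot\chi_{j'}|\le2\sqrt D+1$ [10].

The first block has one variable $\xi_j$ for each $j$. Let $L=\lceil\sqrt{3|U|/\eta}\,\rceil$ and $b=L\,\mathbf E_j[\xi_j\chi_j]$. Define
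$$Q(\xi,y)=2\langle F_b,y\rangle-\|b\|^2+\frac{L^2(D-1)}{|U|D^4}\sum_j\xi_j^2.$$
The last term exactly cancels the terms $\xi_j^2$ in $\|b\|^2$.

*Height.* The blocks have sizes $D^2$ and $|\Omega|$. After multiplication by the block sizes, the coefficient for $j\ne j'$ has magnitude at most $L^2(2\sqrt D+1)/|U|$. The coefficient for $j$ and $\omega$ has magnitude $L|F_{\chi_j}(\omega)|\le LR^2$. Both are $O(\sqrt{|U|})$, and all other coefficients vanish.

*Upper bound.* The last term of $Q$ is at most $L^2/(|U|D)=O(1/|U|)$, which we may assume is at most $\eta$. The first two terms add up to at most $2\langle F_b,Py\rangle-\|F_b\|^2\le\|Py\|^2$.

*YES case.* Let $a$ be the indicator vector of a satisfying labeling, padded with zeros. Set $y=F_a$, which is $\pm1$-valued. Let $A_j=\chi_j\cdot a$. By 4-wise independence, $\mathbf E_j[A_j\chi_j]=a$ and $\mathbf E_jA_j^4\le3|U|^2$.

Set $\xi_j=A_j/L$ when $|A_j|\le L$, and $\xi_j=0$ otherwise. Then $a-b=\mathbf E_j[A_j\mathbf 1_{|A_j|>L}\,\chi_j]$. The functions $j\mapsto\chi_j(t)$ are orthonormal, so Bessel's inequality gives
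$$\|a-b\|^2\le\frac{\mathbf E_j[A_j^2\mathbf 1_{|A_j|>L}]}{|U|}\le\frac{3|U|}{L^2}\le\eta.$$
The map $F$ preserves inner products on $\mathbb R^{U\times[R]}$, and $a$ vanishes elsewhere. So $\langle F_b,F_a\rangle=\langle b,a\rangle$, and
$$Q(\xi,y)\ge2\langle b,a\rangle-\|b\|^2=1-\|a-b\|^2\ge1-\eta.\qquad□$$

The second form has a larger height but an arbitrarily large gap.

**Lemma 4.8.** *We can construct in polynomial time a two-block form of height $O(|U|+|V|)$ with $\max Q\ge1$ in the YES case and $\max Q\le3\zeta$ in the NO case.*

*Proof.* Each vertex $s$ has a table of variables $z_s:\{\pm1\}^R\to[-1,1]$. The tables of $U$ form one block, and those of $V$ form the other. Let
$$\hat z_s(\tau)=\mathbf E_h[z_s(h)h_\tau],\qquad\delta_s=\Big(\sum_h\Big(z_s(h)-\sum_\tau\hat z_s(\tau)h_\tau\Big)^2\Big)^{1/2},$$
$$Q=\mathbf E_{e=(u,v)}\Big[\sum_\tau\hat z_u(\tau)\hat z_v(\varphi_e(\tau))-\frac{\delta_u^2+\delta_v^2}\zeta\Big].$$
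By bi-regularity, a coefficient involving a table of $U$ is $O(1/|U|)$, and one involving a table of $V$ is $O(1/|V|)$. The blocks have sizes $2^R|U|$ and $2^R|V|$, which gives the height.

In the YES case, take $z_s(h)=h_\tau$, where $\tau$ is the label of $s$. Then $Q=1$.

In the NO case, evaluate $z_s$ at the sign pattern of $\hat z_s$. This shows that $\sum_\tau|\hat z_s(\tau)|\le1+\delta_s$. So we can label the vertices independently, giving $s$ the label $\tau$ with probability at least $|\hat z_s(\tau)|/(1+\delta_s)$. Let $\nu_e$ be the probability that $e$ is satisfied. Then
$$\sum_\tau\hat z_u(\tau)\hat z_v(\varphi_e(\tau))\le(1+\delta_u)(1+\delta_v)\nu_e\le\nu_e+\delta_u+\delta_v+\delta_u\delta_v.$$
We have $\delta_s\le\zeta+\delta_s^2/(4\zeta)$ and $\delta_u\delta_v\le(\delta_u^2+\delta_v^2)/2$. Hence $Q\le\mathbf E_e\nu_e+2\zeta\le3\zeta$. □

*Proof of Theorem 4.1.* Let $c=2/\pi$, $c=0.968$ and $c=0$ in the three cases, respectively. Then $c<r$. Fix a rational $\eta$ with $0<\eta<(r-c)/6$, and then a sufficiently small rational $\zeta$.

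Given a formula of size $m$, apply Proposition 2.3. Use Lemma 4.7 in the first two cases and Lemma 4.8 in the third. Build the instance of Section 4.2, enlarging $\Lambda$ if necessary so that $2/\Lambda\le\eta$. Then $n=\mathrm{poly}(m)$ and $\Lambda^\kappa\le m^{1+o(1)}$.

In the YES case, Lemma 4.4 gives $OPT_k\ge(1-2\eta)\rho n^2$. We claim that in the NO case
$$OPT_k\le(c+2\eta)\rho n^2.\tag{7}$$

In the first case, every two-cluster solution has value $\rho n^2Q(z(x))$. So (7) follows from Lemmas 4.7 and 4.6(a).

In the second case, take any clustering $C$ and give its clusters random signs. Let $x$ be the resulting vector, and write $z(x)=(\xi,y)$. By (2) and Lemmas 4.4 and 4.7,
$$\Phi(C)\le2\rho n^2\left(\mathbf E\|Py\|^2+\eta\right).$$
Every variable $\omega$ has the same number of twin pairs. Let $y^{(l)}(\omega)=(x_p-x_{\bar p})/2$ for its $l$-th pair. This value lies in $\{-1,0,1\}$ and is nonzero with probability at most $\frac12$. The vector $y$ is the average of the vectors $y^{(l)}$. By convexity and Lemma 4.6(b), $\mathbf E\|Py\|^2\le0.484$, which gives (7).

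In the third case, (2) and Lemmas 4.4 and 4.8 give $\Phi(C)\le6\zeta\rho n^2$ for every $C$. This again gives (7).

Now suppose the algorithm exists, and set $\epsilon=\eta\rho$. Its number of queries is at most
$$q=O(\epsilon^{-\kappa+\gamma})\le m^{1-\gamma/2+o(1)}.$$
Draw its random coins once, and simulate it on each of the at most $n^q$ sequences of answers. Stop any run that exceeds the time or query bound. Evaluate every output that has at most $k$ clusters.

One of the sequences agrees with the oracle. So in the YES case, with probability at least $2/3$, some output has value at least $(r-3\eta)\rho n^2$. In the NO case no output exceeds $(c+2\eta)\rho n^2$, which is smaller. We have decided 3SAT in time $2^{m^{1-\gamma/2+o(1)}}$, contradicting rSH. □

### 4.5 Min-Sum Objective Function

The same threshold appears for the min-sum objective, which is also treated in [23]. Let $d$ be a symmetric function with values in $[0,1]$ and zero diagonal. It need not be a metric. Define the *gain* of $x\in\{\pm1\}^n$ as the amount by which its within-cluster distance falls below the expectation for a random split. The gain equals $-\frac12\sum_{i,j}d(i,j)x_ix_j$.

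**Corollary 4.9.** *Assume rSH. For the gain of min-sum clustering into two clusters, the query exponent is 1 for $0<r\le2/\pi$ and 2 for $2/\pi<r\le1$.*

*Proof.* The optimal gain is nonnegative. Inequality (4) and the proof of Theorem 3.1(c) do not use $w\ge0$. Applying them to $W=-d$ gives the upper bounds.

For the lower bounds, take the instances above and set $d=1-f$ off the diagonal. The gain of $x$ is
$$\Phi(x)-\tfrac14\Big(\sum_ix_i\Big)^2+\tfrac12\sum_i\left(1-f(i,i)\right).$$
The middle term is never positive, and it vanishes for the equal clusters of Lemma 4.4. The last term lies between 0 and $n/2\le\eta\rho n^2$. So the YES bound is unchanged, and (7) holds with $c+3\eta$ in place of $c+2\eta$. Since $c+3\eta<r-3\eta$, the same simulation applies. □

## 5 DISCUSSION

For two clusters and a moderate null hypothesis, we have determined under rSH how far the query exponent of [23] can be lowered at every ratio. It can be lowered to 1 up to and including ratio $2/\pi$, and only to 2 beyond it. Theorem 4.1 also covers algorithms that make no queries. Together with Corollary 3.5, it shows that unsupervised running time has the same threshold: $2^{O(1/\epsilon)}\mathrm{poly}(n)$ suffices at ratio $2/\pi$, while under rSH $2^{O(\epsilon^{-2+\gamma})}\mathrm{poly}(n)$ does not suffice at any larger ratio.

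Several questions remain. For more than two clusters both exponents occur, but we do not know where the change happens or whether it is a single jump. Our $O(1/\epsilon)$ guarantees for the max-sum objective do not cover null hypotheses whose total exceeds the total similarity, such as modularity with a resolution parameter above 1. Finally, it would be useful to achieve ratio $2/\pi$ with $O(1/\epsilon)$ queries in time linear in $n$.
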